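# The cost of fitting bursts: tight bounds for optimizing both parameters of Kleinberg's model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kleinberg's burst model explains $n$ delays between events with a rate that moves on a ladder $\beta,\beta\alpha,\dots,\beta\alpha^k$. Tatti proposed fitting $\alpha$ and $\beta$ together with the bursts, and gave approximation schemes for doing so. We determine how the cost of this joint problem depends on the accuracy.

We find a fit whose penalized log-likelihood is within an *additive* $\eta$ of the global optimum in $\tilde O(n/\eta)$ time, for any number of levels. The earlier scheme needs $\tilde O(n^3k^3/\eta^2)$ time for this guarantee. We also solve the problem exactly, in $O(n^2\log n)$ operations for fixed $k$. Under the Strong Exponential Time Hypothesis both results are optimal: for every $0<\kappa\le1$, error $n^{-\kappa}$ requires $n^{1+\kappa-o(1)}$ time, even with a single burst level.

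## 1 Introduction

A burst is a period in which events arrive unusually fast. The standard method for finding bursts, due to Kleinberg [15], models the delays with an exponential distribution. Its rate starts at $\beta$ and moves by factors of $\alpha$, with a penalty for each increase. Once $\alpha$ and $\beta$ are chosen, a dynamic program finds the bursts.

Tatti [20] showed that the customary choice of parameters can hide bursts, and proposed optimizing them. For fixed $\alpha$, that paper gives an exact algorithm. When both parameters are free, it runs the dynamic program on a grid and obtains a relative error $\epsilon$ in the log-likelihood. The log-likelihood grows with $n$, so this guarantee permits losing many bursts. An error below the penalty of one burst requires $\epsilon$ of order about $1/n$, and the running time becomes cubic.

We show that this accuracy is attainable in near-linear time, and we find the whole trade-off. For a fixed number of levels and delays of polynomial spread, additive error $\eta\le1$ costs
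$$\min(n/\eta,\ n^2)$$
up to factors of $n^{o(1)}$. The lower bound assumes the Strong Exponential Time Hypothesis (SETH). Table 1 lists the results.

**Table 1.** Here $k$ is the highest level, and $\Omega$ and $\omega$ are the largest and smallest delay. The notation $\tilde O$ hides powers of $\log(n\Omega/(\omega\eta))$.

| Problem | Guarantee | Running time | Source |
|---|---|---|---|
| Exp, $\alpha$ given | exact | $O(n^3k^4)$ | [20] |
| Exp | relative $\epsilon$ | $O(\epsilon^{-2}nk^3\log^2(\Omega/\omega))$ | [20] |
| Exp | additive $\eta$ | $\tilde O(n/\eta)$ | Prop. 5.2 |
| Exp | relative $\epsilon$ | $\tilde O(n+1/\epsilon)$ | Prop. 5.2 |
| Exp, Geo, $k=1$ | exact | $O(n^2\log n)$ | Prop. 4.2 |
| Exp, Geo | exact | $O(n^2k^3\log nk)$, and $O(n^2k^2)$ convex fits of size $O(k)$ | Prop. 4.2 |
| Exp, any $k$; Geo, $k=1$ | additive $n^{-\kappa}$ | at least $n^{1+\kappa-o(1)}$ | Prop. 6.1 |

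Three ideas are involved. First, the bursts for *all* parameters are described by $O(n)$ line segments in the plane. Second, by merging nearby segments we estimate the score on an entire grid in about the time needed to list the grid. The estimates may be poor at some points, but they are always pessimistic, and global optimality forces them to be accurate near the optimum. Third, short runs of delays can cancel the curvature of the likelihood, leaving a flat landscape in which we plant a hard search problem.

Sections 2 and 3 define the model and the problems. Section 4 gives the exact algorithm, Section 5 the approximation, and Section 6 the lower bound. Related work is in Section 7 and concluding remarks in Section 8. All proofs are in the Appendix.

## 2 Preliminaries

Let $s_1,\dots,s_n$ be the delays, with $n\ge3$. A *level sequence* is $L=\ell_1,\dots,\ell_n$ with $\ell_i\in\{0,\dots,k\}$, and we set $\ell_0=0$. Given $\gamma>0$, write $\tau=\gamma\log n$. The score is
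$$q(L;\alpha,\beta)=\sum_{i=1}^n-\log p(s_i;\beta\alpha^{\ell_i})+\tau(\ell_i-\ell_{i-1})_+ .$$
In the *exponential model*, $p(s;\lambda)=\lambda e^{-\lambda s}$, the delays are positive, $\alpha>1$, and $\beta>0$. In the *geometric model*, $p(s;\lambda)=(1-\lambda)\lambda^s$, the delays are non-negative integers, and $0<\alpha,\beta<1$.

In both models a delay at level $j$ costs $s_i\theta_j+\psi(\theta_j)$. In the exponential model, $\theta_j=\beta\alpha^j$ and $\psi(\theta)=-\log\theta$. In the geometric model we first add 1 to every delay, and take $\theta_j=-\log(\beta\alpha^j)$ and $\psi(\theta)=-\log(e^\theta-1)$. Thus we may assume $s_i>0$. Define the positive numbers
$$x_j=\theta_j-\theta_{j-1},\qquad y_j=\psi(\theta_{j-1})-\psi(\theta_j).$$

For $A\subseteq[n]$, let $s(A)=\sum_{i\in A}s_i$, and let $\mathrm{runs}(A)$ count the maximal intervals of $A$. The *gain* of $A$ and the best gain are
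$$G(A;x,y)=|A|y-s(A)x-\tau\,\mathrm{runs}(A),\qquad W(x,y)=\max_AG(A;x,y).$$
Writing $A_j=\{i:\ell_i\ge j\}$ and telescoping gives
$$q(L;\alpha,\beta)=\theta_0s([n])+n\psi(\theta_0)-\sum_{j=1}^kG(A_j;x_j,y_j).\tag{1}$$
The levels can be optimized separately. This is an instance of a known principle [4, 12].

**Proposition 2.1.** *The function $G(\cdot\,;x,y)$ has a unique inclusion-minimal maximizer $A(x,y)$. The sequence $\ell_i=|\{j\le k:i\in A(x_j,y_j)\}|$ is optimal for $(\alpha,\beta)$, and*
$$F(\alpha,\beta):=\min_Lq(L;\alpha,\beta)=\theta_0s([n])+n\psi(\theta_0)-\sum_{j=1}^kW(x_j,y_j).$$

## 3 Problem definition

We study the two joint problems of [20].

**Problem 3.1 (Exp, Geo).** Given the delays, $\gamma$, and $k\ge1$, minimize $q(L;\alpha,\beta)$ over $L$, $\alpha$, and $\beta$. The problem is called Exp in the exponential model and Geo in the geometric model.

Let $\mathit{OPT}$ be the infimum. A solution has *additive error* $\eta$ if its score is at most $\mathit{OPT}+\eta$. Its penalized likelihood is then within a factor $e^\eta$ of the best possible.

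In the upper bounds, arithmetic, comparisons, $\exp$, $\log$, and rounding have unit cost. The lower bound concerns the usual word RAM and delays with $O(\log n)$ bits.

## 4 Exact algorithm for Exp and Geo

We begin by describing $W$. It is convenient to use the coordinates
$$x=e^{u-v},\qquad y=e^{u+v}.$$
A *block* is an interval $B\subseteq[n]$ together with a sign $c_B\in\{-1,0,1\}$ and a real interval $I_B$. It is *alive* at $u$ if $u\in I_B$. We associate with it the affine function
$$g_B(x,y)=|B|y-s(B)x-c_B\tau.$$

**Proposition 4.1.** *In $O(n\log n)$ time we can find fewer than $2n$ blocks with the following properties. The blocks alive at any $u$ partition $[n]$. The set $A(x,y)$ is the union of the alive blocks with $g_B(x,y)>0$, and its number of runs is the sum of their signs. Consequently,*
$$W(x,y)=\sum_{B\text{ alive at }u}g_B(x,y)_+ .$$

An optimal level sequence therefore needs to change only when some $(x_j,y_j)$ crosses one of the lines $g_B=0$. These crossings form $O(nk)$ curves in the parameter plane, and we enumerate the faces of their arrangement. As is customary for arrangements [19], intersecting two curves counts as one operation. Here this means solving a one-variable equation with a constant number of terms.

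**Proposition 4.2.** *In either model, we can compute in $O(n^2k^3\log nk)$ operations a list of $O(n^2k^2)$ level sequences that contains an optimal sequence for every $(\alpha,\beta)$. Each sequence is represented by parameters that generate it and by the triples $(|A_j|,s(A_j),\mathrm{runs}(A_j))$, $j\le k$.*

*Hence Exp and Geo are solved exactly by minimizing, for each entry, a convex function of two variables with $O(k)$ terms. For $k=1$ the entire algorithm uses $O(n^2\log n)$ arithmetic operations, comparisons, and logarithms.*

The convex minimization is the fitting of $\alpha$ and $\beta$ to a known level sequence. The other counts do not depend on the values of the delays.

## 5 Approximating Exp

We will test about $n/\eta$ parameter pairs, so we can afford only polylogarithmic time for each. To describe the error of our estimates, define the *regret* of a set $A$ as
$$\mathrm{reg}_A(x,y)=W(x,y)-G(A;x,y).$$
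It is non-negative and convex in $(x,y)$.

**Proposition 5.1.** *Let $0<h\le1/6$, let $M\ge 1$ be an integer, and let $Q$ points with $|u|,|v|\le M$ be given. In time $(n+Q+h^{-2})\cdot\mathrm{poly}(M,\log(nQ/h))$ we can compute an estimate $\tilde W$ at each point such that, for every $A\subseteq[n]$,*
$$0\le W(x,y)-\tilde W(x,y)\le\mathrm{reg}_A(xe^{-3h},ye^{3h})+\mathrm{reg}_A(xe^{3h},ye^{-3h}).$$

We apply this bound to the level sets of the unknown optimum. Near the optimum their total regret is only about $nh^2$, since a larger regret would yield a score below $\mathit{OPT}$. So $h$ of order about $\sqrt{\eta/n}$ suffices.

Write $b=\log\beta$ and $\delta=\log\alpha$, so that $x_j=e^{b+(j-1)\delta}(e^\delta-1)$ and $y_j=\delta$. Scaling the delays, and $\beta$ inversely, shifts all scores by the same constant. We may thus assume $\Omega=1$.

**Algorithm 1.** *FitExp*$(s_1,\dots,s_n,\gamma,k,\eta)$

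1. Set $\Lambda=\log(n/\omega)$ and $h=\sqrt{\eta/n}\,/\,(64\Lambda)$.
2. Form the grid of pairs $(b,\delta)$, where $\delta=\Lambda e^{-ih}\ge h$ for $i=0,1,\dots$, and $b\in[-\Lambda,\Lambda]$ is a multiple of $\delta/\lceil\delta/h\rceil$.
3. Use Proposition 5.1 to compute $w(b,\delta)=\tilde W(e^b(e^\delta-1),\delta)$ on the grid.
4. Use prefix sums to compute on the grid
$$\tilde F(b,\delta)=s([n])e^b-nb-\sum_{0\le j<k,\ \ b+j\delta\le\Lambda}w(b+j\delta,\delta).$$
5. Take the pair minimizing $\tilde F$ and find its optimal level sequence.
6. Return the better of this solution and the solution $L=0$, $\beta=n/s([n])$.

**Proposition 5.2.** *Let $0<\eta\le\min(1,\tau)$. Then FitExp has additive error at most $\eta$. It runs in time $(n/\eta)\log^{O(1)}(n\Omega/(\omega\eta))$, independently of $k$.*

The relative guarantee in [20] concerns $q-n\log\bar g$, where $\bar g$ is the geometric mean of the delays. This quantity is at least $n$, because $s\lambda-\log\lambda\ge1+\log s$. For fixed $\gamma$, choosing $\eta=\min(\epsilon n,1,\tau)$ therefore gives that guarantee in $\tilde O(n+1/\epsilon)$ time.

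## 6 Lower bound

SETH states that for every $c>0$ there is a clause width for which satisfiability on $V$ variables cannot be decided in $O(2^{(1-c)V})$ time [14].

**Proposition 6.1.** *Assume SETH. Fix $k\ge1$, a rational $\gamma>0$, $0<\kappa\le1$, and $c>0$. No algorithm estimates the optimum of Exp within $n^{-\kappa}$ in $O(n^{1+\kappa-c})$ time, even if all delays are $O(\log n)$-bit numbers in $[1/6,2]$. The same bound holds for Geo with $k=1$ and polynomially bounded delays.*

This matches Proposition 5.2 for all errors between $1/n$ and 1. Taking $\kappa=1$ shows that the exponent of $n$ in Proposition 4.2 is also optimal.

We reduce from the following problem. The two model parameters will encode the first term and the difference of the progression.

**Problem 6.1 (Progression).** Given non-empty sets $E_0,\dots,E_J\subseteq[R]$, with $J\ge1$ and $\max E_0\le\min E_1$, decide whether there are integers $X,Y$ such that $X+jY\in E_j$ for all $j$.

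## 7 Related work

**Discovering bursts.** The model is Kleinberg's [15]. The joint problems, and the best published guarantees for them that we know of, are Tatti's [20]. We know of no published exact polynomial algorithm or lower bound for either problem.

**Total variation and parametric inference.** Splitting a convex problem with a total variation penalty into level sets goes back to work including Hochbaum [12] and Chambolle [4]. Friedman et al. [10] showed that groups only merge along the path of the one-dimensional fused lasso, and Hoefling [13] turned this into a path algorithm. Proposition 4.1 adapts their idea to coordinates in which all trajectories have bounded slope. Enumerating the regions with a common optimal explanation is the approach of parametric inference [16].

**Approximate sums over lines.** The multiscale merging behind Proposition 5.1 follows fast discrete Radon transforms [3, 11] and approximate range searching [9]. These methods bound a geometric displacement. What we add is the bound in terms of regret, which turns a displacement $h$ into an error of order $h^2$ at the optimum.

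**Fine-grained complexity.** Quadratic lower bounds for planar problems have traditionally rested on 3SUM, which now has a truly subquadratic algorithm [1]. Dudek et al. [6] proposed detecting arithmetic progressions as a source of hardness, and Fischer [8] applied it to geometry; see also [7]. Our contribution here is the reduction from progressions to likelihood maximization. We include a proof that Progression is SETH-hard to keep the paper self-contained, and claim no novelty for that step. Chinese remainder encodings are a familiar tool in such reductions [5, 18].

## 8 Concluding remarks

Fitting both parameters of Kleinberg's model to within a constant factor in likelihood costs, up to logarithms, no more than reading the data. Greater accuracy costs $n/\eta$ until this reaches $n^2$, at which point the problem can be solved exactly for fixed $k$.

Some questions remain. Our approximation covers only the exponential model, and we do not know the best dependence on $k$ for exact solutions. We have not optimized the constants or the logarithmic factors, and we have not evaluated the algorithms experimentally.

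## A Proof of Proposition 2.1

The function $\mathrm{runs}(A)=\sum_i(1_A(i)-1_A(i-1))_+$ is a directed cut function, so it is submodular. Let $G$ and $G'$ be gains such that each weight $y-xs_i$ in $G$ is at least the corresponding weight in $G'$. Then
$$G(A\cup A')+G'(A\cap A')\ge G(A)+G'(A').$$
Hence, if $A$ maximizes $G$ and $A'$ maximizes $G'$, then $A\cap A'$ maximizes $G'$. Taking $G=G'$ shows that the minimal maximizer is unique. In general, the minimal maximizer of $G'$ is contained in that of $G$.

In the exponential model $y_j$ is constant and $x_j$ increases. In the geometric model $x_j$ is constant and $y_j$ decreases, as $\psi$ is convex. So the sets $A(x_j,y_j)$ are nested. They define a level sequence that maximizes every gain in (1). ∎

## B Proof of Proposition 4.1

Define labels $d_1=1$ and $d_{n+1}=0$. For $1<i\le n$, let $d_i=1$ if $s_i<s_{i-1}$, and $d_i=0$ otherwise. The sign of an interval $B=[p,p']$ is $c_B=d_p-d_{p'+1}$.

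For fixed $u$, the function $g_B$ increases in $v$ from $-\infty$ to $\infty$. Let $v_B(u)$ be its root. Using the point $(x,y)$ with coordinates $(u,v_B(u))$, define
$$z_p=d_p,\qquad z_{i+1}=z_i-(y-xs_i)/\tau\quad(i\in B).\tag{2}$$
Since $g_B=0$ at this point, $z_{p'+1}=d_{p'+1}$.

We decrease $u$ from $\infty$ and maintain a partition into blocks with two invariants.

(a) If $B'$ immediately follows $B$ and starts at $i$, then $v_{B'}<v_B$ when $d_i=1$, and $v_{B'}>v_B$ when $d_i=0$.

(b) All numbers in (2) lie in $[0,1]$.

Start with the maximal runs of equal delays. As $u\to\infty$, we have $v_B\to\frac12\log(s(B)/|B|)$, which gives (a). Within each block the $z_i$ interpolate linearly between two labels, which gives (b).

As $u$ decreases, the point used in (2) moves along the line $g_B=0$ towards the boundary of the positive quadrant. The line meets the boundary at $(0,0)$, $(0,\tau/|B|)$, or $(\tau/s(B),0)$. At each of these points the increments in (2) all have the same sign, so the $z_i$ move monotonically between two labels and lie in $[0,1]$. The $z_i$ are affine in the point. Thus (b) is preserved.

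By continuity, (a) can first fail only when neighbors have equal roots. At that moment we merge all such neighbors. The function $g_B$ of a merged block is the sum of those of its parts, so it has the same root. Its sequence (2) is the concatenation of theirs. Both invariants hold again.

Let $I_B$ be the set of $u$ at which $B$ belongs to the partition, after any merges at $u$. There are fewer than $2n$ blocks. Neighbors have distinct lines, and they can merge only at the intersection of these lines. A priority queue keyed by $xy=e^{2u}$ therefore runs the process in $O(n\log n)$ time.

The remaining claims follow from the next lemma.

**Lemma B.1.** *Fix $u$, and let $e_i(v)=y-xs_i-\tau(z_i-z_{i+1})$. For an alive block $B$ and $i\in B$, the function $e_i$ is increasing with root $v_B(u)$, and $\sum_{i\in B}e_i=g_B$. For every $A$,*
$$G(A;x,y)\le\sum_{i\in A}e_i(v),$$
*with equality for $A=\{i:e_i(v)>0\}$.*

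*Proof.* The first claims follow from (2). By (b),
$$\mathrm{runs}(A)\ge\sum_{i=1}^{n+1}z_i(1_A(i)-1_A(i-1))=\sum_{i\in A}(z_i-z_{i+1}),$$
which gives the inequality. The set $\{i:e_i(v)>0\}$ is the union of the blocks with $v_B<v$. By (a), it is entered only where $z_i=1$ and left only where $z_i=0$. So equality holds for it. ∎

Thus $W=\sum_i(e_i)_+$, and every maximizer contains $\{i:e_i>0\}$. This set is therefore $A(x,y)$. The equality case shows that its number of runs is the sum of the signs. ∎

Call the graph of $u\mapsto v_B(u)$, where $B$ is the alive block containing $i$, the *trajectory* of $i$. It is continuous, and in the $(x,y)$-plane it is a chain of segments with positive slopes. We have $i\in A(x,y)$ exactly when $(u,v)$ lies strictly above it.

## C Proof of Proposition 4.2

**The lines.** Construct the arrangement of the lines $g_B=0$ in the positive quadrant, with a point location structure. This takes $O(n^2\log n)$ time, and a query takes $O(\log n)$ time [2]. All trajectories lie on these lines, so $A(x,y)$ is constant on each face.

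We label each face with $(|A|,s(A),\mathrm{runs}(A))$ by walking between adjacent faces. Cross an edge at a value of $u$ where no merge occurs. By Proposition 4.1, the label changes by the sum of $(|B|,s(B),c_B)$ over the alive blocks on that line. These sums are found for all edges by scanning each line in sorted order. The total time is $O(n^2\log n)$.

**The parameter plane.** Use the parameters $\delta=|\log\alpha|>0$ and $\theta_0>0$. In the exponential model, $g_B(x_j,y_j)=0$ is the curve
$$\theta_0=e^{-(j-1)\delta}\,\frac{|B|\delta-c_B\tau}{s(B)(e^\delta-1)}.$$
Two such curves meet where $e^{m\delta}$ times a linear function equals another linear function, for an integer $m$. By Rolle's theorem they coincide or meet at most three times.

In the geometric model, let $y=(s(B)\delta+c_B\tau)/|B|$. The curve is
$$e^{\theta_0}=e^{-(j-1)\delta}\,\frac{e^y-1}{e^y-e^\delta},$$
on the interval of $\delta$ where $y>\delta$. Equating two such curves, or one curve and $\theta_0=0$, gives a sum of at most eight exponentials in $\delta$. Such a sum vanishes identically or has at most seven roots.

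We thus have $O(nk)$ graphs of functions, any two distinct ones meeting $O(1)$ times. Their arrangement has $O(n^2k^2)$ faces, and a plane sweep finds a point in each in $O(n^2k^2\log nk)$ operations [19]. Within one face, each $(x_j,y_j)$ stays in one face of the line arrangement. Hence the level sequence of Proposition 2.1 is constant there, and $k$ point location queries give its triples.

Every parameter pair lies in the closure of a face. By continuity, the sequence of that face is optimal for it. So $\mathit{OPT}$ is the minimum over the list of $\inf_{\alpha,\beta}q(L;\alpha,\beta)$. For fixed $L$, the score is convex in $(\log\alpha,\log\beta)$, and by (1) it is determined by the triples.

**One level.** For $k=1$, the faces of the line arrangement already form the list. If the mean delay in $A$ is smaller than in its complement, each of the two classes is fitted separately from its mean, in closed form. Otherwise the infimum uses equal rates and is no better than $L=0$, which we also test. ∎

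## D Proof of Proposition 5.1

We first show that the curves $v_B$ behave like lines of bounded slope.

**Lemma D.1.** *We have $|v_B'|\le1$. Suppose that at the left end of an interval of width $w\le1$, two curves differ by at most $\xi$ in value and by at most $\xi/w$ in slope. Then they differ by at most $9\xi$ throughout the interval.*

*Proof.* Differentiating $g_B=0$ gives $v_B'=-\tanh\big(v_B-\frac12\log(s(B)/|B|)\big)$. Hence $v_B''=(v_B')^3-v_B'$, an equation that does not depend on $B$. Its right side is 2-Lipschitz in the slope on $[-1,1]$. By Grönwall's inequality the slopes differ by at most $e^2\xi/w$, so the values differ by at most $(1+e^2)\xi$. ∎

Give each block the *weight* $(|B|,s(B),c_B)$.

**Lemma D.2.** *Within the time of Proposition 5.1, we can compute for each query $(u,v)$ the total weight of a set $\mathcal B$ of blocks alive at $u$. This set contains every alive block with $v_B(u)<v-h$, and none with $v_B(u)>v+h$.*

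*Proof.* Cover the range of $u$ with $O(M)$ half-open unit intervals. Halve them recursively to depth $D$, where $h/4<2^{-D}\le h/2$, and call all these intervals *slabs*. Within this range, each $I_B$ is a disjoint union of $O(M+D)$ slabs and at most two remainders, each inside a leaf slab. Assign the weighted curve $v_B$ to each of these pieces.

Let $\xi=h/(18(D+1))$, and process the slabs from the top down. A slab of width $w$ takes its assigned curves and those passed on by its parent. It treats them according to their values and slopes at its left end.

- A curve above $M+2$ is discarded.
- A curve below $-M-2$ is removed. Its weight is added to a total that all descendants inherit.
- The other curves are grouped by $(\lfloor v_B/\xi\rfloor,\lfloor wv_B'/\xi\rfloor)$. One curve from each group is passed on, carrying the weight of the whole group.

Since $w>\xi$, a slab has $O(Mw/\xi^2)$ groups. There are $O(M/w)$ slabs of width $w$. So $O(DM^2/\xi^2)$ curves are passed on in total.

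In a leaf, replace each surviving curve and each remainder by a horizontal segment, at the value of its curve at the left end of the leaf. A sweep with a balanced tree gives each query the weight of the segments below it. Add the inherited total.

A block alive at $u$ is represented by exactly one piece containing $u$, and other blocks by none. By Lemma D.1, grouping moves its curve by at most $9\xi(D+1)=h/2$. Flattening moves it by at most $h/2$ more. Discarded and removed curves stay on the correct side of every query, because slopes are at most 1. Hence $\mathcal B$ is as claimed.

We handle $O(n(M+D)+Q+DM^2/\xi^2)$ objects, each in logarithmic time. ∎

*Proof of Proposition 5.1.* The total weight determines $\tilde W=\sum_{B\in\mathcal B}g_B(x,y)$. Let $N$ be the set of indices $i$ for which the root of $e_i$ lies in $[v-h,v+h]$. By Lemma B.1,
$$0\le W-\tilde W\le\sum_{i\in N}|e_i(v)|.$$

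Let $i\in N$. The derivative $e_i'=y+xs_i$ varies by a factor of at most $e^{4h}<2$ on $[v-h,v+3h]$. Taking extremes over this interval,
$$e_i(v+3h)\ge2h\min e_i'\ge h\max e_i'\ge|e_i(v)|.$$
Symmetrically, $-e_i(v-3h)\ge|e_i(v)|$.

By Lemma B.1, the regret of $A$ at $(u,v')$ is at least
$$\sum_{i\notin A}(e_i(v'))_++\sum_{i\in A}(-e_i(v'))_+ .$$
So the regret at $v+3h$ is at least $\sum_{N\setminus A}|e_i(v)|$, and the regret at $v-3h$ is at least $\sum_{N\cap A}|e_i(v)|$. Adding the two proves the claim. ∎

## E Proof of Proposition 5.2

In this section we write $q$ and $F$ as functions of $(b,\delta)$.

To *lower* a solution, replace $\ell_i$ by $(\ell_i-1)_+$ and $\beta$ by $\alpha\beta$. This multiplies the rates at level 0 by $\alpha$, keeps all other rates, and reduces the penalty by $\tau\,\mathrm{runs}(A_1)$.

**Lemma E.1.** *Exp has an optimal solution $(L^*,b^*,\delta^*)$. Its rates $\lambda_i=e^{b^*+\ell_i^*\delta^*}$ satisfy*
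$$\sum_i(s_i\lambda_i-1)=\sum_i\ell_i^*(s_i\lambda_i-1)=0.\tag{3}$$

*Proof.* By lowering, it suffices to consider sequences that use level 0. If such a sequence also uses another level, its score is coercive in $(b,\delta)$, so it has a minimum over $\delta\ge0$. A minimum at $\delta=0$ is worse than the best solution with $L=0$. There are finitely many sequences, so an optimum exists. Equation (3) says that the gradient vanishes there. ∎

If $L^*=0$, step 6 returns an optimum. From now on assume $L^*\ne0$, and recall that $\Omega=1$ and $\Lambda\ge1$.

**Lemma E.2.** *We have $|b^*|\le\Lambda$, $\sqrt{\eta/n}\le\delta^*\le\Lambda$, and $\ell_i^*\delta^*\le2\Lambda$ for all $i$.*

*Proof.* By (3), $\lambda_i\le n/\omega$, that is, $b^*+\ell_i^*\delta^*\le\Lambda$. Also $b^*+\delta^*>0$. Otherwise lowering would improve the score, since $s_i\lambda-\log\lambda$ decreases for $\lambda\le1$.

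If some level is at least 2, these inequalities give $\delta^*\le\Lambda$. If not, (3) shows that the two rates are reciprocals of mean delays. They lie in $[1,1/\omega]$, and again $\delta^*\le\Lambda$. It follows that $|b^*|\le\Lambda$ and $\ell_i^*\delta^*\le2\Lambda$.

For the lower bound, consider the solutions
$$(\lfloor L^*/2\rfloor,\ b^*+\delta^*/2,\ 2\delta^*)\quad\text{and}\quad(\lceil L^*/2\rceil,\ b^*-\delta^*/2,\ 2\delta^*).$$
For each $i$, one of them changes $\log\lambda_i$ by $\delta^*/2$ and the other by $-\delta^*/2$. Their penalties sum to the penalty of $L^*$, which is at least $\tau\ge\eta$. By (3), their mean score is at most
$$\mathit{OPT}+n(\cosh(\delta^*/2)-1)-\eta/2.$$
This must be at least $\mathit{OPT}$. Since $\cosh t-1\le t^2$ for $|t|\le1$, we get $\delta^*\ge\sqrt{\eta/n}$. ∎

**Lemma E.3.** *If $|b-b^*|+\ell_i^*|\delta-\delta^*|\le\Delta\le1$ for all $i$, then $q(L^*;b,\delta)\le\mathit{OPT}+n\Delta^2$.*

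*Proof.* Let $t_i=b-b^*+\ell_i^*(\delta-\delta^*)$. By (3), the score increases by $\sum_is_i\lambda_i(e^{t_i}-1-t_i)\le n\Delta^2$. ∎

*Proof of Proposition 5.2.* A term omitted in step 4 has $xs_i\ge y$ for all $i$, so $W=0$ there. Hence $\tilde F\ge F$ on the grid. It suffices to find one grid point with $\tilde F\le\mathit{OPT}+\eta$.

By Lemma E.2 there is a grid point with $|b-b^*|\le h$ and $\delta^*e^{-h}\le\delta\le\delta^*$. Let $C$ consist of the four points $(b\pm18\Lambda h,\ \delta e^{\pm3h})$. Lemma E.3 applies to the grid point and to every point of $C$, with
$$\Delta=19\Lambda h+2\Lambda\cdot4h=27\Lambda h\le1.$$

Let $\mathrm{reg}_j$ be the regret of $\{i:\ell_i^*\ge j\}$. Consider a level $j$ that occurs in $\tilde F(b,\delta)$. Then $b+(j-1)\delta\le\Lambda$, so $j\delta\le3\Lambda$. While $\delta$ varies by a factor of at most $e^{3h}$, we have
$$0\le\frac{\partial\log x_j}{\partial\log\delta}\le j\delta+1\le5\Lambda.$$
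Hence, for $\delta'=\delta e^{\pm3h}$, the number $x_j(b,\delta)e^{\mp3h}$ lies between $x_j(b-18\Lambda h,\delta')$ and $x_j(b+18\Lambda h,\delta')$.

Regret is convex and non-negative. So Proposition 5.1 bounds the estimation error at level $j$ by $\sum_{p\in C}\mathrm{reg}_j(x_j(p),y_j(p))$. For each $p\in C$, equation (1) and Proposition 2.1 give
$$\sum_{j=1}^k\mathrm{reg}_j(x_j(p),y_j(p))=q(L^*;p)-F(p)\le q(L^*;p)-\mathit{OPT}\le n\Delta^2.$$
Therefore
$$\tilde F(b,\delta)\le F(b,\delta)+4n\Delta^2\le\mathit{OPT}+5n(27\Lambda h)^2\le\mathit{OPT}+\eta.$$

We turn to the running time. The queries satisfy $|u|,|v|\le M=O(\Lambda+\log(1/h))$, and there are $O(M^2/h^2)$ of them. So step 3 takes $\tilde O(n/\eta)$ time. Step 4 takes constant time per point, because $\delta$ is a multiple of the spacing of $b$.

For step 5, note that the trajectory of $i$ meets the line $y=\delta$ at most once. If it does so at $x=\xi_i$, then $i\in A(x,\delta)$ exactly when $x<\xi_i$. If it does not, then $i$ belongs to no $A(x,\delta)$, since this set is empty for large $x$. The blocks that cross $y=\delta$ while alive are disjoint. One pass over the blocks thus gives all $\xi_i$, and all $\ell_i=|\{j\le k:x_j<\xi_i\}|$, in $O(n)$ time. ∎

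## F Proof of Proposition 6.1

### F.1 Hardness of Progression

**Lemma F.1.** *Assume SETH. For no $a,c>0$ can the instances of Progression with $J\le R^a$ be decided in $O(R^{2-c})$ time.*

*Proof.* We may assume $c\le1/2$. Take a formula of constant width $m$ on $V$ variables, and a small constant $\varepsilon>0$. The sparsification lemma [17] writes it, in time $2^{\varepsilon V}\mathrm{poly}(V)$, as a disjunction of at most $2^{\varepsilon V}$ formulas of width $m$ with $O(V)$ clauses. In each formula, branch on the $\varepsilon V$ most frequent variables. Every remaining variable occurs in $O(1)$ clauses.

By greedy coloring, partition the remaining variables into $O(1)$ groups of sizes $V_i\le\varepsilon V$, so that no clause has two variables in one group. Split each group into halves. By Bertrand's postulate there are distinct primes $p_i$ with $2^{\lceil V_i/2\rceil}\le p_i=O(2^{V_i/2})$. Their product is $N=O(2^{V/2})$.

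A pair $(X,Y)$ encodes an assignment as follows. The first half of group $i$ is read from the low bits of $X\bmod p_i$, and the second half from those of $(X+Y)\bmod p_i$. By the Chinese remainder theorem, every assignment has an encoding with $X\in[1,N]$ and $X+Y\in[N+1,2N]$.

For a clause $C$, choose the least $j_C\ge0$ such that $j_C\equiv0\pmod{p_i}$ if $C$ uses the first half of group $i$, and $j_C\equiv1\pmod{p_i}$ if it uses the second half. Then $X+j_CY$ determines all variables of $C$. At most $m$ primes are involved, so all $j_C$ are at most some $J=O(2^{m\varepsilon V/2})$.

Let $R=3J\max(N,\lceil2^{V/2}\rceil)$. Let $E_j$ contain the numbers in $[R]$ that satisfy every clause with $j_C=j$. Restrict $E_0$ to $[1,N]$ and $E_1$ to $[N+1,2N]$, and reject the formula if a set is empty. A progression exists exactly when the formula is satisfiable.

For small $\varepsilon$ and large $V$ we have $J\le R^a$. The total time is
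$$2^{2\varepsilon V}(R^{2-c}+JR)\,\mathrm{poly}(V)=O(2^{(1-c/4)V}).$$
The saving does not depend on $m$, which contradicts SETH. ∎

### F.2 The construction

Fix $0<a\le1/32$, and take an instance with $J\le R^a$. All asymptotics are for $R\to\infty$. Set
$$n=\lceil R^{(2+16a)/(1+\kappa)}\rceil,\quad\zeta=R^{-1-4a},\quad K=\lfloor nR^{-1-8a}\rfloor\ge1,\quad\Gamma=K\zeta/J^2.$$
The gap between yes- and no-instances will be of order $\Gamma$. Note that
$$\Gamma\ge\tfrac12nR^{-2-14a}\ge\tfrac12n^{-\kappa}R^{2a}.\tag{4}$$

**The smooth part.** Let $l=\lceil500\tau\rceil$, $U=\lfloor n/(4l)\rfloor$, and $m=Ul$. Then $m/n\to1/4$ and $U\tau=\Theta(n)$. Writing $\lambda=\alpha\beta$, define
$$F_0(\beta,\lambda)=(n-m)(\beta-\log\beta)+m(\lambda/2-\log\lambda)+U\tau.$$
Its minimum is $T=F_0(1,2)=n-m\log2+U\tau$.

Let $x=\lambda-\beta$ and $y=\log(\lambda/\beta)$. Near $(\beta,\lambda)=(1,2)$ we use the analytic coordinates
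$$t=y/x-\log2,\qquad z=1/x-1.$$
Put $d=|t|+|z|$ and $\Phi=(F_0-T)/x$. For an integer $w$, define the linear form $r_w=wt-\tau z$. Let $\bar w=\lceil2\tau\rceil$, and write $p_j=r_{\bar w+j}$ for $0\le j\le J$.

**Lemma F.2.** *Let $D=\lceil1/a\rceil+3$. There are integers $w_0,\dots,w_D\ge\bar w$ of size $\Theta(\tau)$ and polynomials $\varphi_0,\dots,\varphi_D$ such that, near the origin,*
$$\Phi=K\sum_{j=0}^J\frac{p_j^2}{2\zeta}+\sum_{i=0}^D\varphi_i(r_{w_i})+O(nd^{D+1}).$$
*Moreover, $\varphi_i(0)=\varphi_i'(0)=0$, and $\varphi_i''=\Theta(n/\tau^2)$ on $[-1,1]$.*

*Proof.* The function $\Phi/n$ is a convex combination of two fixed analytic functions, both without constant or linear terms. So its Taylor coefficients and remainder are uniformly bounded. In terms of the linear parts $\dot\beta,\dot\lambda$ of $\beta-1$ and $\lambda-2$, its quadratic part tends to $\frac38\dot\beta^2+\frac1{32}\dot\lambda^2$.

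Define the forms
$$f_\sigma=t-(\log2-\sigma)z=(\tfrac12-\sigma)\dot\lambda-(1-\sigma)\dot\beta.$$
Expanding the squares verifies that
$$\tfrac38\dot\beta^2+\tfrac1{32}\dot\lambda^2=\tfrac38f_{1/3}^2+\tfrac12f_{1/2}^2+\tfrac34f_{2/3}^2.\tag{5}$$
Fix distinct $\sigma_0,\dots,\sigma_D\in[1/3,2/3]$ that include these three values. Let $w_i=\lceil\tau/(\log2-\sigma_i)\rceil$. Then $r_{w_i}/w_i\to f_{\sigma_i}$.

Let $P$ be the Taylor polynomial of $\Phi$ of degree $D$, minus $K\sum_jp_j^2/(2\zeta)$. The subtracted form has coefficients $O(KJ^3\tau^2/\zeta)=O(nR^{-a}\tau^2)=o(n)$.

For $e\le D$, the $e$th powers of any $e+1$ of the forms $f_{\sigma_i}$ are a basis of the homogeneous polynomials of degree $e$, by the Vandermonde determinant. Hence each homogeneous part of $P/n$ is a combination of powers of the $r_{w_i}/w_i$ with bounded coefficients.

In degree 2, give a small fixed positive coefficient to each form not appearing in (5), and solve for the other three. By (5) and continuity, these three coefficients also stay above a positive constant.

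Collecting terms, $\varphi_i(r)$ is $n$ times a polynomial in $r/w_i$ with bounded coefficients. Its quadratic coefficient is bounded below by a positive constant. Since $w_i\to\infty$, the claim about $\varphi_i''$ follows. ∎

**Hinges.** Let $H_i$ be the maximum of the tangents to $\varphi_i$ on $[-1,1]$ with slopes $0,1,\dots,\lceil n\zeta R\rceil$. The points of tangency start at 0, have spacing $\Theta(\tau^2/n)$, and end at $\Theta(\zeta R\tau^2)=o(1)$. Therefore
$$H_i\le\varphi_i\ \text{ on }[-1,1],\qquad\varphi_i-H_i=O(\tau^2/n)\ \text{ on }[0,(w_i+1)\zeta R].\tag{6}$$

To encode $E_j$, let
$$\hat H_j(p)=\max\Big(0,\ \zeta+\max_{Z\in E_j}(Zp-\zeta Z^2/2)\Big).$$
Completing the square gives
$$P_j(p):=\frac{p^2}{2\zeta}+\zeta-\hat H_j(p)=\min\Big(\frac{p^2}{2\zeta}+\zeta,\ \frac\zeta2\,\mathrm{dist}(p/\zeta,E_j)^2\Big).\tag{7}$$

Each $H_i$ and $\hat H_j$ is convex and piecewise linear, has integer slopes, and vanishes far to the left. It is therefore a sum of hinges $r\mapsto(r-\rho)_+$, whose number equals its largest slope. All these hinges have $-\zeta\le\rho\le o(1)$.

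**The delays.** A *gadget* $(w,\rho)$ consists of $w$ equal delays with sum $w\log2-\tau+\rho$. Its gain as a single run is
$$wy-x(w\log2-\tau+\rho)-\tau=x(r_w-\rho).\tag{8}$$
Create one gadget $(w_i,\rho)$ for each hinge of $H_i$, and $K$ gadgets $(\bar w+j,\rho)$ for each hinge of $\hat H_j$. Since $w\ge2\tau$, all gadget delays lie in $[0.19,0.7]$ for large $R$.

A *fast* delay equals $1/2$, and a *slow* delay equals a number $\bar s$ chosen below. The sequence consists of:

1. $U$ *units*, each with $l$ slow delays followed by $l$ fast delays;
2. the gadgets, each preceded by $l$ slow delays;
3. slow delays up to length $n$.

The second part has length
$$\nu=O(n\zeta R\tau+KJR(J+\tau))=O(nR^{-4a}\tau)=o(n),$$
so the sequence fits. Choose $\bar s$ so that the $n-m$ delays that are not fast have mean 1. Then $1\le\bar s\le1+o(1)$. Putting exactly the fast delays at level 1 gives the score $F_0$. In particular, $\mathit{OPT}\le T$.

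### F.3 Locating the optimum

**Lemma F.3.** *Every optimal solution has $(\beta,\lambda)=(1,2)+o(1)$.*

*Proof.* A delay $s$ with rate $\theta$ costs $1+\log s+\chi(s\theta)$, where $\chi(r)=r-1-\log r\ge0$. Define the *excess* of a unit as the sum of its $\chi$-terms and of the penalties inside it. We have $\sum_i(1+\log s_i)=n-m\log2+o(n)$. So $\mathit{OPT}\le T$ implies that the mean excess is at most $(1+o(1))\tau$.

Outside $[1/1.1,\,1.1]$ we have $\chi>1/250$. Thus a unit with excess below $2\tau$ has a slow delay with rate at most $1.1$, and a later fast delay with rate at least $2/1.1$. The ratio of these rates exceeds $1.6$. The unit can pay for only one increase, so $\alpha>1.6$. Its excess is at least
$$\tau+l\Big(\min_j\chi(\bar s\beta\alpha^j)+\min_j\chi(\beta\alpha^j/2)\Big).$$
Some unit has excess at most $(1+o(1))\tau$, so both minima are $o(1)$. The ladder therefore contains rates $1+o(1)$ and $2+o(1)$. They are consecutive because $\alpha^2>2.56$. Hence $\alpha=2+o(1)$.

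If the first of these rates is not $\beta$, then $\beta\le1/2+o(1)$. Lowering the solution changes the cost of each delay at level 0 by $s_i\beta(\alpha-1)-\log\alpha<0$. If there is no such delay, lowering reduces the penalty. Both cases contradict optimality. ∎

**Lemma F.4.** *If $(\beta,\lambda)=(1,2)+o(1)$, then for large $R$,*
$$\frac{F-T}{x}=\Phi-\sum_iH_i(r_{w_i})-K\sum_j\hat H_j(p_j).$$

*Proof.* At every level, a slow delay has weight $y-x_j\bar s<-1/4$. Bridging $l$ slow delays loses more than the $\tau$ that it saves. So no maximizer of a gain contains a slow delay. Each fast run and each gadget is therefore chosen independently, either entirely or not at all.

At level 1, each fast run has gain $l(y-x/2)-\tau>0$, and the gadgets contribute the positive parts of (8).

At a level $j\ge2$ we have $x_j\ge2-o(1)$, so fast delays have negative weight. A gadget with delays $s$ has gain $w(y-\tau/w-x_js)$. This is negative, since $y-\tau/w=s+o(1)$ and $s\ge0.19$. Thus $W(x_j,y_j)=0$ for $j\ge2$, and Proposition 2.1 gives the formula. ∎

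At an optimum, $F\le T$ and $\Phi=\Theta(nd^2)$. The hinge of a gadget of length $w$ is at most $wd+\zeta$. Lemma F.4 thus gives $nd^2=O(\nu(d+\zeta))$, and hence
$$d=O(\nu/n+\zeta)=O(R^{-4a}\tau).\tag{9}$$

### F.4 The gap

Let $T'=T-K(J+1)\zeta$, and consider any point with $d=O(R^{-4a}\tau)$. There $|r_{w_i}|\le1$ and $x=1+O(d)$. By (4) and the choice of $D$, we have $nd^{D+1}=o(\Gamma)$. Also $K(J+1)\zeta d=O(\Gamma J^3d)=o(\Gamma)$. Combining Lemmas F.2 and F.4 with (7),
$$F=T'+x\Big(\sum_i(\varphi_i-H_i)(r_{w_i})+K\sum_jP_j(p_j)\Big)+o(\Gamma).\tag{10}$$
Every term inside the parentheses is non-negative.

**A progression exists.** Then $1\le X\le R$ and $0\le Y\le R$. Choose $t=\zeta Y$ and $z=\zeta(\bar wY-X)/\tau$, so that $d=O(R^{-4a})$. We have $p_j=\zeta(X+jY)$, so every $P_j$ vanishes. Moreover,
$$r_{w_i}=\zeta(X+(w_i-\bar w)Y)\in[0,(w_i+1)\zeta R].$$
By (4), (6), and (10), $\mathit{OPT}\le T'+o(\Gamma)$.

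**No progression exists.** Consider an optimum. By (9), equation (10) applies to it. Suppose that $\mathrm{dist}(p_j/\zeta,E_j)<1/(4J)$ for all $j$. Let $X\in E_0$ and $X+Y\in E_1$ be the elements nearest to $p_0/\zeta$ and $p_1/\zeta$. Since $p_j=(1-j)p_0+jp_1$, the integer $X+jY$ is within $1/2$ of an element of $E_j$. It therefore belongs to $E_j$ for every $j$, a contradiction.

Hence $P_j(p_j)\ge\zeta/(32J^2)$ for some $j$, and $\mathit{OPT}\ge T'+\Gamma/32-o(\Gamma)$.

*Proof of Proposition 6.1.* By (4), $n^{-\kappa}=o(\Gamma)$. So comparing an estimate of $\mathit{OPT}$ with $T'+\Gamma/64$ decides the instance.

We may replace each delay by a multiple of $n^{-4}$ at distance $O(n^{-4})$. Evaluating the optimum of either sequence on the other, and using (3), shows that $\mathit{OPT}$ changes by $O(n^{-3})$. Computing a delay to this precision takes polylogarithmic time: it involves linear systems of constant size and bisection for the points of tangency. The construction thus takes $n\log^{O(1)}n$ time.

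Suppose an algorithm runs in $O(n^{1+\kappa-c})$ time, where we may assume $c<\kappa$. With $a=c/32$, we decide Progression in time
$$O\big(R^{(2+16a)(1-c/2)}\big)=O(R^{2-c/2}),$$
contradicting Lemma F.1.

For Geo with $k=1$, multiply the rounded delays by $n^4$. They become integers of size $\Theta(n^4)$. In both models, the optimum is found among the same splits into at most two classes, each fitted from its mean (Appendix C). For a class with mean $\mu$, the exponential cost per delay is $1+\log\mu$. The geometric cost is
$$(\mu+1)\log(\mu+1)-\mu\log\mu=1+\log\mu+O(1/\mu).$$
So the optimum of Geo equals the optimum of the unscaled Exp instance plus $4n\log n+O(n^{-3})$, and the same lower bound follows. ∎
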